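# High-SNR Capacity of Many-Relay Gaussian Networks with Digital Links and Relays-Transmitter Feedback

Claude

*Autonomous unpublished manuscript*

*Abstract*—A sender is heard by $N$ relays and a receiver in independent Gaussian noises. Each relay has a noiseless digital link to the receiver and feeds its channel output back to the sender. For links of a common fixed capacity, we determine the network capacity up to a vanishing additive term, in the limit of many relays and high SNR. The limit requires that the direct SNR be at most comparable to the relays' total SNR, and that each relay's share of this total vanish fast enough. Without a direct link, the capacity in this limit meets the full-cooperation bound if and only if each link carries at least half a bit per channel use. At that link rate, Gaussian compress-and-forward is still half a bit short. The coding scheme lets the sender choose the relays' quantizers after it has seen their noises. The converse holds for every number of relays, every SNR and all link rates. It also gives the capacity to within 1.23 bits for identical relays without a direct link, and shows that the largest feedback gain among networks of capacity at most $C$ is $(\frac12+o(1))\log C$.

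## I. INTRODUCTION

Cover and El Gamal [1] proved that a relay channel achieves its cut-set bound when the receiver's output is fed back to the relay. Feedback from the relay to the sender is less well understood. Gabbai and Bross [2] gave achievable rates for one relay. Tebbi, Ahmadian Attari, Mirmohseni and Aref [3], whose work is our starting point, treated two relays that do not communicate with each other, and Wu [4] treated larger networks. In these schemes the relays compress their outputs, and the sender uses the feedback to help deliver the compression indices. None of these works determines the capacity of a noisy Gaussian network. Approximations through the cut-set bound, as in [5], leave a gap that grows with the size of the network.

Without feedback, much attention has gone to relays with digital links to the receiver. Cover [6] asked how fast such a link must be to achieve the capacity of full cooperation. For one Gaussian relay no finite rate suffices [7]. Upper bounds below the cut-set bound are now known for one relay [7]–[9] and for two relays [10], [11], all stated without feedback. For many relays, the standard achievable rate is that of compress-and-forward [12], [13].

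We study the feedback configuration of [3] with $N$ relays, independent Gaussian noises and digital relay links. We prove an achievable rate and an upper bound. For equal link capacities, they meet in a many-relay, high-SNR limit, with or without a direct link. The simplest case has no direct link and $N$ relays, each of SNR $S$ and link capacity $c$ nats. Put $u=e^{2c}-1$. If $S\to\infty$ and $\ln S=o(N)$, the feedback capacity is

$$
C_{\rm FB}=\tfrac12\ln(NS)+o(1)-\begin{cases}\tfrac12(u-1-\ln u),&u<1,\\ 0,&u\ge1.\end{cases}
$$

In this limit, the answer to Cover's question is therefore exactly half a bit per relay.

Our scheme uses feedback differently from [2]–[4]. The sender examines many sets of quantizers and announces one whose errors, after combining, cancel part of the channel noise. This is a covering argument in the manner of Marton [14]. Related ideas appear in distributed decode-forward [15] and in broadcasting with feedback [16].

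The converse uses an auxiliary receiver [17], reverse hypercontractivity as in [8], and conditioning on past relay outputs and future receiver outputs as in [9]. It also introduces an artificial common noise, in the spirit of [18]. Feedback destroys the conditional independence of the relay outputs given the message. We charge every relay against one common quantity, the information that the receiver gains about the relay noises.

Section II gives the model, Section III states the results, and Section IV proves them. Section V concludes.

## II. PRELIMINARIES AND DEFINITIONS

Rates are in nats. We write $X^i=(X_1,\dots,X_i)$ and $X_{i+1}^n=(X_{i+1},\dots,X_n)$. Bold letters denote vectors indexed by the relays $1,\dots,N$. Differential entropy is $h$, and relative entropy is $D$.

*Definition 1:* The Gaussian $N$-relay network with relays-transmitter feedback has outputs

$$Y_{k,i}=g_kX_i+Z_{k,i},\qquad k=0,1,\dots,N, \tag{1}$$

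where the $Z_{k,i}$ are i.i.d. $\mathcal N(0,1)$ and $g_k=\sqrt{S_k}$. The receiver observes $Y_0$, with $S_0\ge0$. Relay $k\ge1$ observes $Y_k$, with $S_k>0$, and has a link of capacity $C_k\in(0,\infty)$. A code of length $n$ and rate $R$ consists of:

- a message $W$, uniform on $\lceil e^{nR}\rceil$ values;
- encoding functions $X_i=x_i(W,\mathbf Y^{i-1})$ with $\sum_i\mathsf EX_i^2\le n$;
- relay indices $J_k=f_k(Y_k^n)$, each taking at most $e^{nC_k}$ values;
- a decoder that estimates $W$ from $(Y_0^n,\mathbf J)$.

The capacity $C_{\rm FB}$ is the supremum of the rates achievable with vanishing average error probability. The capacity without feedback is $C_{\rm NF}$. The output $Y_0$ is never fed back.

Throughout, we put

$$G=\sum_{k=1}^NS_k,\qquad p_k=S_k/G,\qquad \gamma_k=1-e^{-2C_k}.$$

The *full-cooperation bound* is $\frac12\ln(1+S_0+G)$, the capacity with unlimited links.

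We use two published results. First, Gaussian compress-and-forward [12], [13] gives, for all $0\le r_k\le C_k$,

$$C_{\rm NF}\ge\min_{\mathcal A\subseteq\{1,\dots,N\}}\Big\{\sum_{k\notin\mathcal A}(C_k-r_k)+\tfrac12\ln\Big(1+S_0+\sum_{k\in\mathcal A}S_k(1-e^{-2r_k})\Big)\Big\}. \tag{2}$$

Second, let $(A,B)$ be jointly Gaussian with squared correlation coefficient $\theta<1$. Borell's reverse hypercontractive inequality [19] gives, for positive measurable $f$,

$$\ln\mathsf E f(B)^{1-\theta}\le(1-\theta)\,\mathsf E\ln\mathsf E[f(B)\mid A]. \tag{3}$$

## III. MAIN RESULTS

*Theorem 1:* Let $N\ge2$, $0<a<1$, $q>0$, $\mu>0$ and $0\le\rho<1$. Put

$$b=\frac12\left[\frac{1-2\rho\mu+\mu^2}{q}-1-\ln\frac{\mu^2(1-\rho^2)}{q}\right],\qquad \Lambda=\mu^2+\frac{aG}{1+aS_0}. \tag{4}$$

Then

$$C_{\rm FB}\ge\tfrac12\ln\big(1+aS_0+aG/\mu^2\big), \tag{5}$$

provided that every relay $k$ satisfies

$$b<\frac12\ln\frac{1+S_k}{1+aS_k}, \tag{6}$$

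$$C_k>\frac12\ln\frac{1+1/q}{1-p_k}+p_k\Big(b+\frac12\ln(1+\Lambda)\Big). \tag{7}$$

*Remark 1:* Here $q$ is the nominal quantization noise variance, and $\mu^2$ is the noise left after the receiver combines the quantized outputs. The sender announces its choice of quantizers at rate $b$. Constraint (6) lets the relays decode the announcement, and (7) lets the receiver recover the quantized outputs.

*Theorem 2:* Consider any network of Definition 1. Let $\mathcal A$ be a nonempty set of relays, and put $G_{\mathcal A}=\sum_{k\in\mathcal A}S_k$. For all $\beta>0$, $0<\lambda\le1$ and $s>0$ with $s\ge S_0$,

$$
C_{\rm FB}\le\sum_{k\notin\mathcal A}C_k+\frac12\ln\Big((1+s)(1+\beta)+\frac{(1-\lambda)^2G_{\mathcal A}}{\beta}\Big)-\frac{\beta(1-\beta)}2+\frac{\lambda^2}{2s}\sum_{k\in\mathcal A}S_k\gamma_k. \tag{8}
$$

*Remark 2:* If $S_0>0$, the choice $\lambda=1$, $\beta\to0$, $s=S_0$ and the inequality $\gamma_k\le2C_k$ give

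$$C_{\rm FB}\le\tfrac12\ln(1+S_0)+\sum_{k=1}^N(S_k/S_0)\,C_k. \tag{9}$$

For small links the cut-set bound is $\frac12\ln(1+S_0)+\sum_kC_k$. So (9) is strictly smaller when the relays are weaker than the receiver, already for two relays.

Our main result is that the two bounds meet.

*Theorem 3:* Fix $c>0$, and put $u=e^{2c}-1$ and $\gamma=u/(1+u)$. Consider a sequence of networks with $C_k=c$ for all $k$ and

$$\frac{S_0}G\to\sigma\in[0,\infty),\qquad \min_{k\ge1}S_k\to\infty,\qquad \Big(\max_kp_k\Big)\ln\Big(2+\frac G{1+S_0}\Big)\to0. \tag{10}$$

Let $\sigma'=\max\{\sigma,\,u(1-u)\}$. Let $z$ be the unique solution in $(\gamma,\min\{u,1\}]$ of

$$\sigma'(z-\gamma)=\gamma z^2(1-z), \tag{11}$$

and put $\beta=1+u-u/z$. Then

$$C_{\rm FB}=\tfrac12\ln G+\Phi+o(1),\qquad \Phi=\frac12\Big[\ln\frac{z^2}\beta+\frac{\beta(1-z)}z\Big]. \tag{12}$$

Moreover, $\frac12\ln(\sigma+\gamma)<\Phi\le\frac12\ln(\sigma+1)$. Equality holds on the right if and only if $\sigma=0$ and $c\ge\frac12\ln2$.

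*Remark 3:* Take identical relays of SNR $S$. If $\sigma>0$, the last two conditions in (10) say only that $N\to\infty$ and $S\to\infty$. If $S_0=0$, they say that $S\to\infty$ and $\ln S=o(N)$. Some growth condition is needed in the second case, since then $C_{\rm FB}\le Nc$. For $\sigma=0$ we have $z=\beta=\min\{u,1\}$, so

$$\Phi=\tfrac12(\ln u+1-u)\ \text{ if }u<1,\qquad \Phi=0\ \text{ if }u\ge1. \tag{13}$$

*Remark 4:* The rate (2) is at most $\frac12\ln G+\frac12\ln(\sigma+\gamma)+o(1)$, so Gaussian compress-and-forward is always strictly suboptimal in this limit. For $\sigma=0$, it loses at least half a bit at the critical link rate. Also, when $u<1$, a direct link with $\sigma\le u(1-u)$ adds only $o(1)$ to the capacity.

The last theorem concerns finite networks. Define

$$F=\min_{\mathcal A\subseteq\{1,\dots,N\}}\Big\{\sum_{k\notin\mathcal A}C_k+\tfrac12\ln\Big(1+S_0+\sum_{k\in\mathcal A}S_k\gamma_k\Big)\Big\}.$$

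*Theorem 4:*

(a) Every network of Definition 1 satisfies $C_{\rm FB}\le F+\frac12$ and $C_{\rm FB}-C_{\rm NF}\le1+\frac12\ln(1+2C_{\rm FB})$.

(b) If $S_0=0$ and all relays have the same SNR and the same link capacity, then $C_{\rm FB}\ge F-\frac12\ln2$. With (a), this determines $C_{\rm FB}$ to within 1.23 bits.

(c) For each $N$ there is a network as in (b) with $C_{\rm FB}=N$ and, as $N\to\infty$,
$$C_{\rm FB}-C_{\rm NF}\ge\tfrac12\ln N-\tfrac12\ln\ln N-O(1).$$

## IV. PROOFS

*Proof of Theorem 1:* We first define a Gaussian test channel. Let $\hat{\mathbf g}=(\sqrt{p_1},\dots,\sqrt{p_N})^T$ and $\Pi=I-\hat{\mathbf g}\hat{\mathbf g}^T$. Take $X'\sim\mathcal N(0,a)$ and standard Gaussian $Z_0,\mathbf Z,\eta_0,\boldsymbol\eta$, all independent. Put $\tilde Y_k=g_kX'+Z_k$ and

$$\mathbf V=\tilde{\mathbf Y}+\mathbf Q,\qquad \mathbf Q=\sqrt q\,\Pi\boldsymbol\eta+\hat{\mathbf g}\Big[(\rho\mu-1)\hat{\mathbf g}^T\mathbf Z+\mu\sqrt{1-\rho^2}\,\eta_0\Big]. \tag{14}$$

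Then $\hat{\mathbf g}^T\mathbf V$ is $\sqrt G X'$ plus independent noise of variance $\mu^2$. The vector $\Pi\mathbf V$ has covariance $(1+q)\Pi$ and is independent of $(X',\tilde Y_0,\hat{\mathbf g}^T\mathbf V)$. Hence

$$I(X';\mathbf V,\tilde Y_0)=\tfrac12\ln(1+aS_0+aG/\mu^2). \tag{15}$$

Next, $\operatorname{Var}Q_k=q(1-p_k)+p_k(1-2\rho\mu+\mu^2)$, and the covariance of $\mathbf Q$ given $\mathbf Z$ has determinant $q^{N-1}\mu^2(1-\rho^2)$. Using $\ln(1+x)\le x$, we get

$$\sum_kh(V_k|\tilde Y_k)-h(\mathbf V|X',\tilde{\mathbf Y})\le\sum_kh(Q_k)-h(\mathbf Q|\mathbf Z)\le b. \tag{16}$$

Finally, the covariance of $\mathbf V$ given $\tilde Y_0$ is $(1+q)(I+\kappa\hat{\mathbf g}\hat{\mathbf g}^T)$, where $1+\kappa=\Lambda/(1+q)$. Its principal minor on a set $\mathcal B$ is $(1+q)^{|\mathcal B|}(1+\kappa x)$, with $x=\sum_{k\in\mathcal B}p_k$. Concavity gives $\ln(1+\kappa x)\ge x\ln(1+\kappa)$. Also, $h(V_k|\tilde Y_k)\ge h(Q_k|\mathbf Z)\ge\frac12\ln(2\pi e\,q(1-p_k))$. Therefore every set $\mathcal A$ of relays satisfies

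$$h(V_{\mathcal A}|V_{\mathcal A^c},\tilde Y_0)-\sum_{k\in\mathcal A}h(V_k|\tilde Y_k)\le\sum_{k\in\mathcal A}\Big[\frac12\ln\frac{1+1/q}{1-p_k}+\frac{p_k}2\ln(1+\Lambda)\Big]. \tag{17}$$

Fix $b'>b$ such that (6) and (7) hold with $b'$ in place of $b$, and fix $R$ below (15). Put $C_k'=C_k-p_kb'>0$ and $I_k=I(V_k;\tilde Y_k)$. We have $I_k>0$, because $V_k$ and $\tilde Y_k$ have positive covariance. Choose a small $\delta_0>0$, and then a much smaller $\epsilon>0$.

Call a tuple of $n$-sequences *typical* if its empirical second moments are all within $\epsilon$ of those of the test channel. The joint covariance is nonsingular, so each joint or conditional density at a typical tuple equals $e^{-n(h\pm\delta)}$, with $h$ the corresponding entropy. Here and below, $\delta$ denotes quantities that vanish with $\epsilon$.

We send $B$ messages in $B+1$ blocks of length $n$, and let $n\to\infty$ and then $B\to\infty$.

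***Random coding:*** Independently for each block, generate:

- $e^{nR}$ sequences $x'^n(w)$, i.i.d. $\mathcal N(0,a)$;
- $e^{nb'}$ sequences $x''^n(m)$, i.i.d. $\mathcal N(0,1-a)$;
- for each relay $k$ and each $m$, a quantizer of $e^{n(I_k+\delta_0)}$ sequences $v_k^n(m,l)$, i.i.d. with the law of $V_k$.

***Partitioning:*** Assign each index $l$ of relay $k$ uniformly and independently to one of $e^{nC_k'}$ bins.

***Encoding:*** In block $j$ the sender transmits $x'^n(w_j)+x''^n(m_{j-1})$, with $m_0=w_{B+1}=1$. From the feedback it then computes $\tilde y_k^n=y_k^n-g_kx''^n(m_{j-1})$ for every relay.

For each $m$, let $l_k(m)$ be the smallest $l$ for which $(v_k^n(m,l),\tilde y_k^n)$ is typical. Call $m$ *successful* if all the $l_k(m)$ exist and the $N$ selected sequences are jointly typical with $(x'^n(w_j),\tilde{\mathbf y}^n)$. The sender takes $m_j$ to be the smallest successful index, or $1$ if there is none.

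We show that a successful index exists with high probability. By the law of large numbers and Markov's inequality, with high probability $(x'^n,\tilde{\mathbf y}^n)$ has two properties under the test channel:

1. The set $\mathcal V$ of tuples $\mathbf v^n$ typical with it has conditional probability at least $\frac12$.
2. For each $k$, the set $\mathcal V_k$ of sequences typical with $\tilde y_k^n$ has conditional probability at least $\frac12$ given $\tilde y_k^n$.

Fix such a pair. Then $\mathcal V$ has volume at least $\frac12e^{n(h(\mathbf V|X',\tilde{\mathbf Y})-\delta)}$. The probability $\pi_k$ that one quantizer sequence lies in $\mathcal V_k$ satisfies

$$\tfrac12e^{-n(I_k+\delta)}\le\pi_k\le e^{-n(I_k-\delta)}.$$

So, for large $n$, the index $l_k(m)$ exists with probability at least $\frac12$. The selected sequence then has a subprobability density of at least $\frac12e^{-n(h(V_k|\tilde Y_k)+\delta)}$ on $\mathcal V_k$. The selections are independent over $k$ and $m$. Integrating over $\mathcal V$ and using (16), we find that each $m$ is successful with probability at least $2^{-N-1}e^{-n(b+\delta)}$. Since $b'>b$, some $m$ is successful with high probability.

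***Decoding:***

*At the relays:* Relay $k$ decodes $m_{j-1}$ from block $j$, treating $x'^n$ as Gaussian noise. The codebook of block $j$ is independent of $m_{j-1}$, so this succeeds with high probability by (6). Knowing $m_{j-1}$ and $m_j$, the relay computes $\tilde y_k^n$ and $l_k(m_j)$ for block $j$. It forwards the bin of $l_k(m_j)$ and its own fraction $p_k$ of the digits of $m_j$. This uses rate $C_k$.

*At the receiver:* The receiver learns every $m_j$ from the links and computes $\tilde y_0^n$. The noise $Z_0^n$ is independent of everything the sender sees. Hence, with high probability, $\tilde y_0^n$ is typical with $x'^n(w_j)$ and the selected sequences, with tolerance $(2+S_0)\epsilon$. The receiver uses this tolerance.

It first looks for the unique tuple $(l_1,\dots,l_N)$ in the received bins whose sequences $v_k^n(m_j,l_k)$ are jointly typical with $\tilde y_0^n$. To analyze this step, condition on $x'^n(w_j)$, all the $\tilde y_k^n$, all the $l_k(m)$ and all the selected sequences. These determine $m_j$. The unselected sequences remain independent. Each has its original law, or that law conditioned on avoiding $\mathcal V_k$. Its density is thus at most $1/(1-\pi_k)\le2$ times the original density.

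Consequently, the expected number of accepted tuples that are wrong exactly on a nonempty set $\mathcal A$ is at most

$$2^N\exp\Big\{n\Big[h(V_{\mathcal A}|V_{\mathcal A^c},\tilde Y_0)-\sum_{k\in\mathcal A}\big(h(V_k|\tilde Y_k)+C_k'\big)+N\delta_0+\delta\Big]\Big\}.$$

This vanishes by (7) and (17).

The receiver then looks for the unique $w$ such that $x'^n(w)$ is typical with $(\mathbf v^n,\tilde y_0^n)$. The wrong message codewords are independent of these sequences, so this step succeeds with high probability by (15).

To meet the power constraint, run the scheme at a power slightly below one, which preserves all the strict inequalities. Send zeros in any block whose energy would exceed $n$, an event of vanishing probability. ∎

The converse needs the following form of (3). Dimension-dependent inequalities of this kind appear in [20].

*Lemma 1:* Let $0<\theta<1$, $v=1-\theta$ and $\tau>0$. Let $A\sim\mathcal N(0,\tau)$ and $A'\sim\mathcal N(0,v)$ be independent. For every probability law $\nu$ on $\mathbb R$ and every measurable $f>0$ with $\ln f$ bounded,

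$$v\Big(\int\ln f\,d\nu-\mathsf E\ln\mathsf E[f(A+A')\mid A]\Big)\le D(\nu\|\mathcal N(0,1))+\frac12\Big(\theta\ln\frac\theta\tau-\theta+\tau\Big). \tag{18}$$

*Proof:* Put $r=\theta/\tau$ and $B=rA+\sqrt rA'$. Then $\operatorname{Var}B=r$, and the squared correlation of $A$ and $B$ is $\theta$. Let $\tilde f(x)=f(x)e^{-(1-1/r)x^2/(2v)}$, and let $Z\sim\mathcal N(0,1)$. Completing squares gives

$$\mathsf E\tilde f(B)^v=r^{-1/2}\,\mathsf Ef(Z)^v,\qquad \mathsf E[\tilde f(B)|A]=r^{-1/2}e^{(1-r)A^2/(2v)}\,\mathsf E[f(A+A')|A].$$

Applying (3) to $\tilde f$, we obtain

$$\ln\mathsf Ef(Z)^v\le v\,\mathsf E\ln\mathsf E[f(A+A')|A]+\tfrac\theta2\ln r+\tfrac12(\tau-\theta).$$

The Gibbs variational inequality $v\int\ln f\,d\nu\le D(\nu\|\mathcal N(0,1))+\ln\mathsf Ef(Z)^v$ now gives (18). ∎

*Proof of Theorem 2:* Consider codes of rate $R$ with vanishing error probability.

***Auxiliary receiver:*** Let $\Xi_i\sim\mathcal N(0,1/s)$ and $\eta_i\sim\mathcal N(0,1)$, for $1\le i\le n$, be independent of each other and of $(W,\mathbf Z^n)$. Define

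$$\Omega_i=\frac\beta{G_{\mathcal A}}\sum_{k\in\mathcal A}g_kZ_{k,i}+\sqrt{\frac\beta{G_{\mathcal A}}}\,\eta_i,\qquad O_i=\big(X_i+\Xi_i,\ (1-\lambda)X_i+\Omega_i\big).$$

Then $\mathsf E\Omega_i^2=(\beta^2+\beta)/G_{\mathcal A}$ and $\mathsf E[\Omega_i\sum_{k\in\mathcal A}g_kZ_{k,i}]=\beta$. The variable

$$T_i=X_i+\Omega_i+\lambda\Xi_i$$

is a linear function of $O_i$.

Since $s\ge S_0$ and $Y_0$ is not fed back, $Y_0^n$ can be simulated from $O^n$ by adding independent noise. Also, $\mathbf J$ is a function of $\mathbf Y^n$. Fano's inequality and the chain rule therefore give

$$nR-o(n)\le I(W;\mathbf J,O^n)=I(W,\mathbf Y^n;O^n)+H(\mathbf J|O^n)-\Delta, \tag{19}$$

where $\Delta=I(\mathbf Y^n;\mathbf J,O^n|W)$.

Given $(W,\mathbf Y^n)$, the only randomness in $O^n$ comes from $(\Xi^n,\eta^n)$. At each time, $X_i$, $\Xi_i$ and $\Omega_i$ are independent. The Gaussian bound on each $h(O_i)$, the power constraint and concavity yield

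$$I(W,\mathbf Y^n;O^n)\le\frac n2\ln\Big((1+s)(1+\beta)+\frac{(1-\lambda)^2G_{\mathcal A}}\beta\Big). \tag{20}$$

In particular, every term in (19) is finite.

***Dividing $\Delta$ among the relays:*** Put

$$U_i=(W,\mathbf Y^{i-1},\mathbf J,O_{i+1}^n,\Omega_i).$$

The pair $(W,\mathbf Y^{i-1})$ determines $X_i$ and is independent of $\mathbf Z_i$. Together with $O_i$ it determines $\Omega_i$. Hence

$$\Delta=\sum_iI(\mathbf Z_i;W,\mathbf Y^{i-1},\mathbf J,O^n)\ge\sum_iI(Z_{\mathcal A,i};U_i).$$

For $k\in\mathcal A$, let $\nu_{k,i}$ be the conditional law of $Z_{k,i}-g_k\Omega_i$ given $U_i$, and put $d_{k,i}=\mathsf ED(\nu_{k,i}\|\mathcal N(0,1))$. Relative entropy with respect to a product measure is superadditive, so

$$
\begin{aligned}
\sum_{k\in\mathcal A}d_{k,i}&\le\mathsf ED\big(P_{Z_{\mathcal A,i}|U_i}\,\big\|\,\mathcal N(g_{\mathcal A}\Omega_i,I)\big)\\
&=I(Z_{\mathcal A,i};U_i)+\mathsf E\Big[\tfrac12G_{\mathcal A}\Omega_i^2-\Omega_i\sum_{k\in\mathcal A}g_kZ_{k,i}\Big].
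\end{aligned}
$$

The last expectation equals $-\beta(1-\beta)/2$. Summing over $i$ gives

$$\sum_{k\in\mathcal A}\sum_id_{k,i}\le\Delta-\frac{n\beta(1-\beta)}2. \tag{21}$$

***Bounding one relay:*** Fix $k\in\mathcal A$ and put $\tau=\lambda^2S_k/s$. We claim that, for every $\theta\in(0,1)$,

$$(1-\theta)H(J_k|T^n)\le\sum_id_{k,i}+\frac n2\Big(\theta\ln\frac\theta\tau-\theta+\tau\Big). \tag{22}$$

Let $L$ be the alphabet size of $J_k$, and fix $\epsilon>0$. Let $A_1',\dots,A_n'$ be fresh i.i.d. $\mathcal N(0,1-\theta)$ variables. For $0\le i\le n$, define the deterministic functions

$$\psi_i(j;y^i,t_{i+1}^n)=\frac{\epsilon+\Pr\{f_k(y^i,\ g_kt_{i+1}+A'_{i+1},\dots,g_kt_n+A'_n)=j\}}{1+\epsilon L}.$$

Set $M_i=\ln\psi_i(J_k;Y_k^i,T_{i+1}^n)$. Since $\psi_0(\cdot\,;t^n)$ is a probability mass function, $H(J_k|T^n)\le-\mathsf EM_0$. At the other end, $M_n=\ln\frac{1+\epsilon}{1+\epsilon L}$, which tends to zero with $\epsilon$.

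Condition on $U_i$. This fixes $X_i$, $\Omega_i$ and the function

$$f(x)=\psi_i\big(J_k;\ (Y_k^{i-1},\,g_k(X_i+\Omega_i)+x),\ T_{i+1}^n\big).$$

By construction,

$$M_i=\ln f(Z_{k,i}-g_k\Omega_i),\qquad M_{i-1}=\ln\mathsf E_{A_i'}\,f(g_k\lambda\Xi_i+A_i').$$

The variable $U_i$ is a function of $(W,\mathbf Z^n,\eta^n,\Xi_{i+1}^n)$. Hence $g_k\lambda\Xi_i$ is still $\mathcal N(0,\tau)$ given $U_i$. Apply Lemma 1 with $\nu=\nu_{k,i}$ and average over $U_i$. The result is

$$(1-\theta)\,\mathsf E[M_i-M_{i-1}]\le d_{k,i}+\tfrac12\big(\theta\ln(\theta/\tau)-\theta+\tau\big).$$

Summing over $i$ and letting $\epsilon\to0$ proves (22).

Now put $\theta=\tau e^{-2C_k}$. If $\theta<1$, adding $\theta H(J_k|T^n)\le n\theta C_k$ to (22) gives

$$H(J_k|T^n)\le\sum_id_{k,i}+\frac{n\tau\gamma_k}2. \tag{23}$$

If $\theta\ge1$, then $\tau\gamma_k/2\ge(e^{2C_k}-1)/2\ge C_k$, so (23) holds in that case too.

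Finally, $H(\mathbf J|O^n)\le n\sum_{k\notin\mathcal A}C_k+\sum_{k\in\mathcal A}H(J_k|T^n)$. Substitute this, (20), (21) and (23) into (19). The term $\Delta$ cancels, and (8) follows. ∎

*Proof of Theorem 3:* On $(\gamma,\min\{u,1\}]$, the function $\gamma z^2(1-z)/(z-\gamma)$ decreases strictly from $\infty$ to $\max\{0,u(1-u)\}$. Indeed, $u$ times its reciprocal equals $1/(1-z)-(u-z)/z^2$, which is strictly increasing there. So $z$ is well defined. Since $z>\gamma$, we have $\beta>0$. The definition of $\beta$ and (11) give

$$1-\beta=\frac{u(1-z)}z,\qquad \beta z+(1-z)(u-z)=z^2,\qquad \beta\sigma'=uz(1-z)=z^2(1-\beta). \tag{24}$$

***Achievability:*** Fix $0\le\rho<1$, $\mu>0$, $q>1/u$ and $0<a<e^{-2b}$. Note that $b\ge0$, because $1-2\rho\mu+\mu^2\ge\mu^2(1-\rho^2)$.

Constraint (6) eventually holds, since $\min_kS_k\to\infty$. Also, $\Lambda\le\mu^2+G/(1+S_0)$. So, by (10), the right side of (7) tends to $\frac12\ln(1+1/q)<c$, uniformly in $k$. Theorem 1 thus applies. Letting $a\uparrow e^{-2b}$ and $q\downarrow1/u$, we obtain

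$$\liminf\big(C_{\rm FB}-\tfrac12\ln G\big)\ge\Psi(\rho,\mu), \tag{25}$$

where

$$\Psi(\rho,\mu)=\tfrac12\Big\{\ln\big[u(1+\sigma\mu^2)(1-\rho^2)\big]+1-u(1-2\rho\mu+\mu^2)\Big\}.$$

By continuity, (25) also holds for $\mu=0$.

Choose $\rho^2=1-z/u$ and $\mu=\rho/z$. If $\sigma'>\sigma$, then $z=u$ and $\mu=0$. So $\sigma\mu^2=\sigma'\mu^2$ in all cases. We have $u(1-\rho^2)=z$ and $u\mu^2=(u-z)/z^2$. By (24),

$$1+\sigma'\mu^2=\frac z\beta,\qquad 1-u(1-2\rho\mu+\mu^2)=1-z-\frac{(1-z)^2(u-z)}{z^2}=\frac{\beta(1-z)}z.$$

Hence $\Psi=\Phi$ at this point.

***Converse:*** Apply Theorem 2 with $\mathcal A$ the set of all relays.

Suppose first that $\sigma'>0$, so that $z<1$. Take $s=\max\{S_0,\sigma'G\}$, take $\beta$ as in the theorem, and take

$$\lambda=(1+u)(1-z)=1-\beta z\in(0,1).$$

Since $G\to\infty$ and $s/G\to\sigma'$, (8) gives

$$\limsup\big(C_{\rm FB}-\tfrac12\ln G\big)\le\tfrac12\Big\{\ln\big[\sigma'(1+\beta)+\beta z^2\big]+\frac{\gamma\lambda^2}{\sigma'}-\beta(1-\beta)\Big\}. \tag{26}$$

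By (24),

$$\sigma'(1+\beta)+\beta z^2=\frac{z^2}\beta,\qquad \frac{\gamma\lambda^2}{\sigma'}=\frac{(1+u)\beta(1-z)}z,\qquad \beta(1-\beta)=\frac{u\beta(1-z)}z.$$

So the right side of (26) equals $\Phi$.

If $\sigma'=0$, then $\sigma=0$, $z=\beta=1$ and $\Phi=0$. With $s=1+S_0$ and $\lambda\to0$, (8) gives $C_{\rm FB}\le\frac12\ln(4+2S_0+G)=\frac12\ln G+o(1)$. This completes the proof of (12).

***Comparisons:*** By (25) and (12), $\Psi\le\Phi$ everywhere. At $(\rho,\mu)=(\sqrt\gamma,1/\sqrt\gamma)$ we have $\Psi=\frac12\ln(\sigma+\gamma)$ and

$$\frac{\partial\Psi}{\partial\mu}=\frac{\sigma\mu}{1+\sigma\mu^2}-\frac1\mu<0.$$

Therefore $\Phi>\frac12\ln(\sigma+\gamma)$.

For the other inequality, write

$$E=1-2\rho\mu+\mu^2=(1-\rho^2)+(\mu-\rho)^2=\mu^2(1-\rho^2)+(1-\rho\mu)^2.$$

Since $\ln u+1-uE\le-\ln E$,

$$e^{2\Psi}\le\frac{1-\rho^2}E+\sigma\,\frac{\mu^2(1-\rho^2)}E\le1+\sigma.$$

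If $\sigma>0$, equality would require $\mu=\rho$ and $\rho\mu=1$, which is impossible for $\rho<1$. As $\Phi$ is a value of $\Psi$, it follows that $\Phi<\frac12\ln(1+\sigma)$. The case $\sigma=0$ follows from (13). ∎

*Proof of Theorem 4:*

(a) In (8), take $\lambda=1$, $\beta\to0$ and $s=S_0+\sum_{k\in\mathcal A}S_k\gamma_k$. The last term is then at most $\frac12$. For empty $\mathcal A$, use the cut-set bound. This gives $C_{\rm FB}\le F+\frac12$.

Next take $r_k=tC_k$ in (2), with $0<t\le1$. Concavity gives $1-e^{-2tC_k}\ge t\gamma_k$, so

$$C_{\rm NF}\ge(1-t)F+\tfrac12\ln t\ge(1-t)\big(C_{\rm FB}-\tfrac12\big)+\tfrac12\ln t.$$

The choice $t=1/(1+2C_{\rm FB})$ proves the second claim.

(b) Write $S_k=S$, $C_k=c$ and $\gamma=1-e^{-2c}$. We first show that the rate $Nr$ is achievable whenever $0<r\le c$ and

$$e^{2Nr}-1\le NS(1-e^{-2r}). \tag{27}$$

The code is a simple variant of the linear broadcast codes in [21], [22]. Pair the real channel uses into $n$ complex ones, normalized to unit noise variance and unit power. Relay $k$ is sent a point $\vartheta_k$ from a square grid of about $e^{2nr'}$ points in the unit square, where $r'<r$.

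Let $\alpha_k=e^{r+2\pi\mathrm ik/N}$ and $P_k(D)=N^{-1}\sum_{l=1}^N(\alpha_kD)^l$. Then $P_k(1/\alpha_j)$ is $1$ if $j=k$ and $0$ otherwise. Define the input by the polynomial identity

$$\sqrt S\sum_{t=1}^nX_tD^t=\sum_{k=1}^NP_k(D)\Big(\vartheta_k-\sum_{t=1}^{n-N}Z_{k,t}D^t\Big).$$

This is strictly causal, because $P_k(0)=0$. Relay $k$ computes

$$\sum_{t=1}^n\alpha_k^{-t}Y_{k,t}=\vartheta_k+\sum_{t=n-N+1}^n\alpha_k^{-t}Z_{k,t}.$$

The error has variance $O(e^{-2nr})$, so the relay recovers $\vartheta_k$ with high probability and forwards it. The average power is at most

$$\frac1{NS}\sum_{l=1}^Ne^{2rl}+O(1/n)=\frac{e^{2Nr}-1}{NS(1-e^{-2r})}+O(1/n).$$

Under (27), any slight decrease of $r$ makes this less than one for large $n$. Hence $Nr$ is achievable.

Now let $R^*=\min\{Nc,\ \frac12\ln(1+NS(1-e^{-c}))\}$. Since $1-e^{-c}\ge\gamma/2$, we have $R^*\ge F-\frac12\ln2$.

If $R^*>Nc/2$, then $r=R^*/N$ satisfies (27). Otherwise use (2) with $r_k=c/2$. Its expression is concave in $|\mathcal A|$, so the minimum occurs at $|\mathcal A|=0$ or $|\mathcal A|=N$ and is at least $R^*$.

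(c) Take $c=1$, and choose $S$ so that $NS\gamma=e^{2N}-1$. Then $S\ge1$, and (27) with $r=1$ gives $C_{\rm FB}=N$.

Let $R\le N$ be achievable without feedback, and put $d=N-R$. Repeat the proof of Theorem 2 with $\Omega_i=0$, $\lambda=1$ and $O_i=T_i=X_i+\Xi_i$. The right sides of (20) and (21) become $\frac n2\ln(1+s)$ and $\Delta$. Take $s=2S(1+d)$, and use (22) with $\theta=\tau=S/s$. Then (19) gives

$$nR-o(n)\le\frac n2\ln(1+s)+\frac\Delta{1+2d}.$$

Without feedback, $O^n$ is independent of $\mathbf Y^n$ given $W$. Hence, by Fano's inequality,

$$\Delta=H(\mathbf J|W)=H(\mathbf J)-I(W;\mathbf J)\le nd+o(n).$$

It follows that $N-d\le\frac12\ln(3S(1+d))+\frac12$, and so $(1+d)e^{2d}\ge N\gamma/(3e)$. Therefore $d\ge\frac12\ln N-\frac12\ln\ln N-O(1)$. ∎

## V. CONCLUSION

For Gaussian relay networks with independent noises, equal digital links and relays-transmitter feedback, we found the capacity in the many-relay, high-SNR limit (10). It is achieved by letting the sender select the relays' quantizers. Without a direct link, half a bit per relay is necessary and sufficient to approach full cooperation in this limit.

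The upper bound also holds for every finite network of Definition 1, but we have not shown it to be tight for a fixed number of relays, such as two. We also have not determined the capacity without feedback under (10). The feedback gain in Theorem 4(c) is proved in a different regime.
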